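# A Short Convergence Proof for the Gauss-Newton Short-Step Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Kruk's convergence theorem for the infeasible short-step Gauss-Newton algorithm in semidefinite programming. One inequality for quadratic maps, used three times, shows that a step divides the distance to its target by at least three and the residual by at least two. A brief induction completes the proof. We assume strict feasibility, independent constraints, a well-centered start, short steps, and a lower bound on the singular values of the Jacobian along the part of the central path that is followed. The original iteration count is recovered, and the conditions involving the largest singular value disappear.

The original statement bounds the singular values only for barrier parameters above the tolerance $\epsilon$. After correcting two misprints, we also prove that version when $\epsilon\le\sigma_{\min}^2/(6\sqrt n)$. An example shows that it is false with no restriction on $\epsilon$.

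## 1 The Gauss-Newton Direction

The Gauss-Newton direction was proposed by Kruk, Muramatsu, Rendl, Vanderbei and Wolkowicz [8]. It solves the linearized optimality conditions of a semidefinite program in the least-squares sense, so that no symmetrization is needed. De Klerk, Peng, Roos and Terlaky [3] obtained polynomial complexity for a scaled variant. Convergence with the unscaled direction is the main theorem of Kruk's thesis ([7], Theorem 3.2.13) and the subject of an article by Kruk and Wolkowicz [9]. Local convergence was taken up again in [5].

The proof in [7] rests on ten auxiliary statements. It passes from the Banach lemma to perturbed pseudo-inverses, and then to quadratic convergence of the error. Converting the error into a residual costs a factor $\sigma_{\max}$, the largest singular value of the Jacobian. This factor forces a second neighborhood of the central path and a second restriction on the step. General local results, such as [4, Theorem 10.2.1] and the sharp bound of Ferreira, Gonçalves and Oliveira [6, Corollary 19], also estimate the error and leave this conversion to be done.

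We avoid the conversion by estimating the *image of the new error under the Jacobian*. This image is an orthogonal projection of the Taylor remainder, and it controls both the error and the residual. One lemma and one neighborhood then suffice, with no perturbation theory of inverses.

The other ingredients are known. The midpoint formula for quadratic maps is classical. The Lipschitz constant of the Jacobian, the derivative of the central path and the recurrence for the residual all occur in [7]. The error estimate (2.4b) is a case of the bound in [6]. Pairing a Lipschitz bound on a path with one Newton step per target is standard in continuation methods; see [1] for a semidefinite instance. We prove what we use, quoting only basic facts about the central path.

Section 2 contains the entire convergence proof. Section 3 compares the result with the wording of [7].

### 1.1 Dual Pair and Central Path

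Let $\mathbb S^n$ denote the real symmetric matrices of order $n$. Given $C\in\mathbb S^n$, $b\in\mathbb R^m$ and a linear map $\mathcal A:\mathbb S^n\to\mathbb R^m$, consider

$$
\begin{aligned}
&\text{(Primal)} && \min\{\langle C,X\rangle \mid \mathcal A(X)=b,\ X\succeq0\},\\
&\text{(Dual)} && \max\{\langle b,y\rangle \mid \mathcal A^*(y)+Z=C,\ Z\succeq0\}.
\end{aligned}
$$

Matrices carry the Frobenius norm, product spaces the Euclidean product norm, and operators the induced norm. For $v=(X,y,Z)$ and $h=(h_X,h_y,h_Z)$ in $\mathbb S^n\times\mathbb R^m\times\mathbb S^n$, the residual and its Jacobian are

$$
F_\mu(v):=\begin{bmatrix}\mathcal A^*(y)+Z-C\\ \mathcal A(X)-b\\ ZX-\mu I\end{bmatrix},
\qquad
J(v)h:=\begin{bmatrix}\mathcal A^*(h_y)+h_Z\\ \mathcal A(h_X)\\ Zh_X+h_ZX\end{bmatrix}.
$$

**Assumptions 1.1.1**

- Both programs are strictly feasible.
- The map $\mathcal A$ is onto.

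Under these assumptions, for each $\mu>0$ the map $F_\mu$ has exactly one zero $v(\mu)$ with $X,Z\succ0$, and $v(\mu)$ is a smooth function of $\mu$ [2, Chapter 3]. This curve is the central path. We write

$$
s(\mu):=\min_{\|h\|=1}\|J(v(\mu))h\|
$$

for the smallest singular value along it.

The function $s$ is continuous and positive, so it has a positive lower bound on every compact interval of parameters. To see positivity, suppose $J(v(\mu))h=0$. The first two rows give $\langle h_Z,h_X\rangle=0$, and the third gives $h_Z=-Zh_XX^{-1}$. Hence $\|Z^{1/2}h_XX^{-1/2}\|^2=0$, and $h_X$, $h_Z$, $h_y$ vanish in turn.

### 1.2 Short-Step Algorithm

With $\dagger$ denoting the Moore-Penrose inverse, the iteration is

$$
\mu_k:=\tau^k\mu_0,\qquad v_{k+1}:=v_k-J(v_k)^\dagger F_{\mu_{k+1}}(v_k). \tag{1.1}
$$

The iterates need not be feasible or positive definite. The algorithm of [7] adds a stopping test.

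**Algorithm 1.2.1** Short-step Gauss-Newton method

```
Given v = v_0, μ = μ_0, τ, ε            {Data}
while max{ τμ, ‖F_τμ(v)‖ } > ε do
    μ := τμ                             {Move the target}
    v := v − J(v)† F_μ(v)               {Take a full step}
end while
return (v, τμ)                          {The pair last tested}
```

## 2 Convergence

### 2.1 Merit Function and Central Path

For all points $u$ and $w$,

$$
F_\mu(u)-F_\mu(w)=J\!\left(\tfrac{u+w}2\right)(u-w),
\qquad
\|J(u)-J(w)\|\le\|u-w\|. \tag{2.1}
$$

The identity holds because $F_\mu$ is quadratic. For the inequality, put $d=u-w$ and note that

$$
\|d_Zh_X+h_Zd_X\|\le\|d_Z\|\|h_X\|+\|d_X\|\|h_Z\|\le\|d\|\|h\|.
$$

If $v^*$ is a zero of $F_\mu$, then (2.1) gives our basic inequality,

$$
\|F_\mu(u)-J(w)(u-v^*)\|\le\left\|\tfrac{u+v^*}{2}-w\right\|\,\|u-v^*\|. \tag{2.2}
$$

Also, differentiating $F_\mu(v(\mu))=0$ gives $J(v(\mu))v'(\mu)=(0,0,I)$. The speed of the path therefore satisfies

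$$
\|v'(\mu)\|\le\sqrt n/s(\mu). \tag{2.3}
$$

**Lemma 2.1.1** *Suppose that $s(\mu)\ge\sigma>0$ and $a:=\|v-v(\mu)\|\le\frac25\sigma$. Then $J(v)$ has full column rank and, with $v_+:=v-J(v)^\dagger F_\mu(v)$,*

$$
\|F_\mu(v)\|\ge\tfrac45\sigma a, \tag{2.4a}
$$

$$
\|v_+-v(\mu)\|\le\tfrac13a, \tag{2.4b}
$$

$$
\|F_\mu(v_+)\|\le\tfrac12\|F_\mu(v)\|. \tag{2.4c}
$$

**Proof:** Write $v^*=v(\mu)$, $J=J(v)$, $e=v-v^*$ and $e_+=v_+-v^*$. We apply (2.2) three times.

The choice $(u,w)=(v,v^*)$ gives (2.4a):

$$
\|F_\mu(v)\|\ge\sigma a-\tfrac12a^2\ge\tfrac45\sigma a\ge2a^2 .
$$

Since $JJ^\dagger$ is the orthogonal projection onto the range of $J$, the choice $(u,w)=(v,v)$ gives

$$
\|Je_+\|=\|JJ^\dagger(Je-F_\mu(v))\|\le\tfrac12a^2 .
$$

By (2.1), $\|Jh\|\ge(\sigma-a)\|h\|\ge\frac35\sigma\|h\|$ for every $h$. Thus $J$ has full column rank and $\|e_+\|\le5a^2/(6\sigma)\le a/3$.

Finally, the choice $(u,w)=(v_+,v)$ gives

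$$
\|F_\mu(v_+)\|\le\|Je_+\|+\|\tfrac12e_+-e\|\,\|e_+\|
\le\tfrac12a^2+\tfrac{7a}6\cdot\tfrac a3\le a^2\le\tfrac12\|F_\mu(v)\|. \qquad\square
$$

### 2.2 Convergence of the Algorithm

Given $\epsilon,\sigma>0$, call a pair $(v,\mu)$ *$\epsilon$-optimal* if

$$
\mu\le\epsilon,\qquad\|F_\mu(v)\|\le\epsilon,\qquad\|v-v(\mu)\|\le\frac{5\epsilon}{4\sigma}.
$$

For $\frac12<\tau<1$, define

$$
R:=\|F_{\mu_0}(v_0)\|+\frac{1-\tau}{2\tau-1}\,\mu_0\sqrt n,
\qquad
K(r):=\frac{\max\{\log(\mu_0/\epsilon),\ \log(r/\epsilon)\}}{\log(1/\tau)} .
$$

**Theorem 2.2.1** *Under Assumptions 1.1.1, let $\epsilon,\mu_0,\sigma>0$, let $\frac12<\tau<1$, and let $N$ be a positive integer. Suppose that $s(\mu)\ge\sigma$ on $[\mu_N,\mu_0]$ and that*

$$
\|v_0-v(\mu_0)\|\le\frac\sigma4,\qquad 1-\tau\le\frac{\sigma^2}{8\sqrt n\,\mu_0}. \tag{2.5}
$$

*Then, for $0\le k\le N$, the Jacobian at the iterate $v_k$ of (1.1) has full column rank and*

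$$
\tfrac45\sigma\,\|v_k-v(\mu_k)\|\le\|F_{\mu_k}(v_k)\|\le R\tau^k. \tag{2.6}
$$

*Moreover:*

1. *The pair $(v_k,\mu_k)$ is $\epsilon$-optimal whenever $K(R)\le k\le N$.*
2. *If $N\ge K(2R)$, Algorithm 1.2.1 stops in fewer than $N$ steps and returns an $\epsilon$-optimal pair.*

**Proof:** Put $\delta:=(1-\tau)\mu_0\sqrt n$. Then $\sqrt n(\mu_k-\mu_{k+1})=\delta\tau^k$, while $\delta\le\sigma^2/8$ and $\delta\le(2\tau-1)R$. We show by induction that

$$
\|v_k-v(\mu_k)\|\le\sigma/4,\qquad\|F_{\mu_k}(v_k)\|\le R\tau^k. \tag{2.7}
$$

This holds for $k=0$. If it holds for some $k<N$, then (2.3) and the definition of $F_\mu$ give

$$
\|v_k-v(\mu_{k+1})\|\le\frac\sigma4+\frac{\delta\tau^k}\sigma\le\frac{3\sigma}8,
\qquad
\|F_{\mu_{k+1}}(v_k)\|\le(R+\delta)\tau^k\le2R\tau^{k+1}. \tag{2.8}
$$

Since $\frac38<\frac25$, Lemma 2.1.1 applies. The step divides the first bound by three and the second by two, which proves (2.7) for $k+1$.

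The rank statement and (2.6) follow from (2.7) and the lemma, and Part 1 follows from (2.6). For Part 2, (2.8) shows that the stopping test is passed at some $k\le N-1$. It also shows that (2.4a) applies to the returned pair $(v_k,\mu_{k+1})$, which gives the distance bound. $\square$

## 3 Smallest Singular Value

### 3.1 The Original Statement

Theorem 3.2.13 of [7] uses a positive lower bound $\sigma_{\min}$ and an upper bound $\sigma_{\max}$ for the singular values of $J(v(\mu))$. It requires $\frac12<\tau<1$ and

$$
\begin{aligned}
\|v_0-v(\mu_0)\|&\le\min\left\{\frac{\sigma_{\min}}4,\ \frac{\sigma_{\min}^2}{16\sigma_{\max}}\right\},\\
1-\tau&\le\min\left\{\frac{\sigma_{\min}^2}{8\sqrt n\,\mu_0},\ \frac{\sigma_{\min}^3}{32\sqrt n\,\mu_0\,\sigma_{\max}}\right\}.
\end{aligned}\tag{3.1}
$$

It also assumes $X_0,Z_0\succ0$ and a unique, strictly complementary optimal solution. Theorem 2.2.1 needs neither assumption, and it keeps only the first term of each minimum.

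The explicit count reached at the end of the proof in [7] is $\lceil K(R)\rceil$, as in Part 1. As $\epsilon\to0$ with the other data fixed, both $K(R)$ and $K(2R)$ equal $\log(\epsilon/\mu_0)/\log\tau+O(1)$. This gives the order bound (3.31) of [7].

Three details of the wording need attention. These comments refer to the thesis only.

- **The distance bound.** It is printed as $2\sigma_{\min}\epsilon$, whereas the proof there derives $2\epsilon/\sigma_{\min}$. Our bound improves on the latter. Running with tolerance $\epsilon\min\{1,\sigma_{\min}^2\}$ gives the printed bound too, with the same order of iterations.
- **The step condition.** A parenthesis in the statement appears to evaluate it at the tolerance. The proof uses it at every step, so it must hold at $\mu_0$, as written in (3.1).
- **The range of parameters.** The singular values are bounded only for $\epsilon<\mu<\mu_0$. The algorithm also visits targets below $\epsilon$, and the proof applies the bounds to them.

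Section 3.2 shows that the theorem is false if either of the last two details is taken literally. For small tolerances, however, the printed range is enough.

**Corollary 3.1.1** *Under Assumptions 1.1.1, let $0<\epsilon<\mu_0$ and $\frac12<\tau<1$. Suppose that the singular values of $J(v(\mu))$ lie in $[\sigma_{\min},\sigma_{\max}]$ for $\epsilon<\mu<\mu_0$, with $\sigma_{\min}>0$. Suppose also that (3.1) holds and that $\epsilon\le\sigma_{\min}^2/(6\sqrt n)$. Then Theorem 2.2.1 applies for every $N$ with $\sigma=\frac34\sigma_{\min}$, and its $\epsilon$-optimal pairs satisfy $\|v-v(\mu)\|\le2\epsilon/\sigma_{\min}$.*

**Proof:** By continuity, $s\ge\sigma_{\min}$ on $[\epsilon,\mu_0]$. Suppose that $s$ takes the value $\sigma$ on $(0,\epsilon)$, and let $\nu$ be the largest such point. Then $s\ge\sigma$ on $[\nu,\epsilon]$, so (2.1) and (2.3) give

$$
\tfrac14\sigma_{\min}\le s(\epsilon)-s(\nu)\le\|v(\epsilon)-v(\nu)\|\le\sqrt n\,\epsilon/\sigma\le\tfrac29\sigma_{\min},
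$$

a contradiction. Hence $s\ge\sigma$ on $(0,\mu_0]$.

Since $\sigma_{\max}\ge\sigma_{\min}$, (3.1) gives $\|v_0-v(\mu_0)\|\le\sigma_{\min}/16$ and $(1-\tau)\sqrt n\,\mu_0\le\sigma_{\min}^2/32$. These imply (2.5). Finally, $5/(4\sigma)<2/\sigma_{\min}$. $\square$

The printed range also suffices for every $\epsilon<\mu_0$ if the targets are changed to $\mu_k=\max\{\tau^k\mu_0,\epsilon\}$. The induction needs only $\sqrt n(\mu_k-\mu_{k+1})\le\delta\tau^k$, so (2.6) and Part 1 hold for this variant with $\sigma=\sigma_{\min}$.

### 3.2 An Example

Let $\ell$ be a large integer, $\eta=\ell^{-2}$, $n=\ell^2+2$ and $m=1$. With $I'$ the identity of order $\ell^2$, take

$$
\mathcal A(X)=\langle A,X\rangle,\qquad A=\operatorname{Diag}(-1,\,2/\ell,\,I'/\ell),\qquad b=1,\qquad C=\operatorname{Diag}(0,1,I').
$$

Both programs are strictly feasible. The optimal solution is unique and strictly complementary:

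$$
X^*=\operatorname{Diag}(0,\ell/2,0),\qquad y^*=\ell/2,\qquad Z^*=\operatorname{Diag}(\ell/2,0,I'/2).
$$

We start at $v_0=v(\mu_0)$ with $\mu_0=3/\ell$, and write $t=\ell\mu$.

**Reduction to three variables.** The linear equations are satisfied by

$$
X=\operatorname{Diag}(x,\,w/\ell,\,uI'/\ell),\qquad y=z/\ell,\qquad Z=C-yA,\qquad x:=u+2\eta w-1 .
$$

For such points, $ZX=\mu I$ reads

$$
xz=t,\qquad w(1-2\eta z)=t,\qquad u(1-\eta z)=t. \tag{3.2}
$$

The data and these points are fixed under conjugation by the orthogonal matrices $\operatorname{Diag}(\pm1,\pm1,Q)$. So is the Gauss-Newton step, by uniqueness of the minimum-norm least-squares solution. The fixed matrices are those of the form $\operatorname{Diag}(\alpha,\beta,\gamma I')$, and on them the linearized system is square. Hence, wherever the Jacobian of (3.2) in $(u,w,z)$ is nonsingular, the Gauss-Newton step is the Newton step for (3.2).

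**Singular values for $2\le t\le3$.** By the implicit function theorem, the central point $(u,w,z)$ tends to $(t,t,t/(t-1))$ as $\eta\to0$, uniformly in $t$. Put $E=\operatorname{Diag}(1,0,\dots,0)$. Then $J(v(\mu))$ differs by $o(1)$ in operator norm from

$$
h\mapsto\big(h_yA+h_Z,\ \langle A,h_X\rangle,\ (I-E)h_X+(t-1)h_ZE\big).
$$

This operator is bounded uniformly in $\ell$, because $\|A\|^2=2+4\eta$.

It also has a uniformly bounded left inverse. The $(1,1)$ entry of the third component gives $(h_Z)_{11}$. The first component then gives $h_y$ and $h_Z$. The third component and symmetry give every entry of $h_X$ except $(h_X)_{11}$, which the second component supplies.

Thus $\sigma_{\min}$ and $\sigma_{\max}$ can be chosen independently of large $\ell$ on $2/\ell\le\mu\le3/\ell$. Since $\mu_0\sqrt n\to3$, we can fix $\tau\in(\frac12,1)$ satisfying (3.1) for all large $\ell$. We choose it so that $t_k:=3\tau^k$ never equals $1$.

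**The iterates leave the cone.** For $\eta=0$, the Newton iterates for (3.2) are well defined and satisfy

$$
u_k=w_k=t_k,\qquad(t_k-1)z_{k+1}=t_{k+1}+(t_k-t_{k+1})z_k .
$$

They converge to the origin, which is a nonsingular solution for $t=0$ and has $x=-1$.

The Newton map is smooth near this solution, and its derivative in $(u,w,z)$ vanishes there. It therefore maps a small ball $B$ about the origin into itself for all sufficiently small $t$ and $\eta$. We may assume that $x\le-\frac12$ on $B$. Choose $k_0$ so that $t_{k_0}$ is sufficiently small and the iterate for $\eta=0$ is interior to $B$. By continuity of the first $k_0$ steps, for all large $\ell$,

$$
(X_k)_{11}\le-\tfrac12\qquad\text{for every }k\ge k_0. \tag{3.3}
$$

**The algorithm does not stop earlier.** Each step $d$ solves the linearized system exactly and has $\langle d_Z,d_X\rangle=0$. Hence $\langle Z_k,X_k\rangle=n\mu_k$, and taking a trace gives

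$$
\|F_{\mu_{k+1}}(v_k)\|\ge\sqrt n(\mu_k-\mu_{k+1})\ge3(1-\tau)\tau^k .
$$

For large $\ell$ and any $\epsilon\le2/\ell$, the stopping test therefore fails at every $k<k_0$. By (3.3), any point returned is at distance at least $\frac12$ from the whole central path. This has two consequences.

1. Take $\epsilon=2/\ell$. All hypotheses of [7] hold with the printed range, and both versions of its distance bound tend to zero as $\ell\to\infty$. So the restriction on $\epsilon$ in Corollary 3.1.1 cannot simply be dropped.

2. Fix a large $\ell$ and let $\epsilon\to0$. The central path converges to the unique optimal solution [2, Chapter 3]. The Jacobian is injective there, by the elimination above started from the $(2,2)$ entry. The singular values are thus bounded above and away from zero on $(0,\mu_0]$. The step condition with $\epsilon$ in place of $\mu_0$ then holds for small $\epsilon$, yet the conclusion fails.

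## 4 Future Directions

For the same lower bound on the singular values, the limit on $1-\tau$ in (2.5) exceeds the one in (3.1) by the factor $4\sigma_{\max}/\sigma_{\min}$. Under the hypotheses of Theorem 2.2.1, the choice $1-\tau=\min\{\frac14,\ \sigma^2/(8\sqrt n\,\mu_0)\}$ gives

$$
O\!\left(\Big(1+\frac{\sqrt n\,\mu_0}{\sigma^2}\Big)\log\frac{\max\{\mu_0,R\}}{\epsilon}\right)
$$

iterations as $\epsilon\to0$. Like the original count, this depends on $\sigma$ and is not a polynomial bound in the size of the input. Removing that dependence for the unscaled direction would require a different argument.
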